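# Optimal Sensor Motion for Target Tracking in 2D and 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives exact global solutions to the optimal control formulation of sensor placement. Speed-limited bearing-only, range-only or received-signal-strength (RSS) sensors track a randomly walking target, and the cost is a long-run average of a function of the Kalman covariance. We prove that a static placement can be optimal if and only if the sensor weights admit a tight frame. In 2D we solve the problem for every team and every speed limit: in all remaining cases, one rigid rotation is optimal for all criteria at once. In 3D we solve it for a class of teams with one dominant sensor. We also prove that a single range-only or RSS sensor maximizes its information rate by sweeping an explicit cone, and that for a single bearing-only sensor a great circle does so exactly up to a critical speed. At high speed, the cone of half-angle $\arccos(1/\sqrt3)$ is asymptotically optimal for every sensor type and criterion.

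## I. Introduction

How well a target can be tracked depends on the directions from which it is observed. Mobile sensors can keep changing those directions. The underlying design question is therefore how the sensors should move.

Zhao, Chen and Lee [1] distinguish two formulations. The *parameter optimization* formulation asks for the best static geometry. After the 2D results of [2], [3], they solved it in 2D and 3D by frame theory. Regular weights give a tight frame, while a dominant sensor pushes the others into its orthogonal complement. The *optimal control* formulation asks for the trajectories that minimize the Kalman covariance. This is the actual tracking problem, but [1] sets it aside as generally accessible only to numerical methods.

Work on the second formulation has kept that character. Finite-horizon trajectories are computed numerically, from [4] to the recent [5]. Analytical results concern one-step-ahead decisions [6] or motions that improve observability, such as helical guidance [7]. Periodic solutions of the infinite-horizon problem are studied in [8]. The closest exact result is that of Le Ny, Feron and Dahleh [9], who solve an average-cost scheduling problem by averaging the Riccati equation. Their sensors switch instantaneously, and their bound is approached by ever faster switching. A speed limit rules out such switching and makes the problem nonconvex. To our knowledge, it was not known whether circling is globally optimal even for one sensor in the plane.

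We use the sensor models of [1], a Brownian target, and a bound $\omega$ on angular speed. The results are as follows.

1. A static placement solves the tracking problem if and only if it can be chosen as a tight frame. Every irregular placement of [1] is strictly suboptimal for tracking (Proposition III.2).
2. In 2D the problem is solved in closed form, for any number and mixture of sensors and any $\omega$ (Theorem IV.2).
3. In 3D a rigid rotation is optimal for a class of teams with one dominant sensor (Theorem IV.3).
4. For one sensor in 3D, the maximal information rate is found at every speed for range-only and RSS sensors. For bearing-only sensors it is found up to, and somewhat beyond, a sharp transition from circles to cones (Theorems V.1 and V.3). The high-speed asymptotics are found for all types and criteria (Theorem V.4).

In each case optimality is over all admissible motions, periodic or not. The bounds come from dissipation inequalities, a standard way to certify steady operation [10]. The main point is to find storage functions that turn with the dominant sensor, so that the speed limit enters the inequality without loss.

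Section II collects facts about Riccati equations. Section III states the problem and relates the two formulations. Section IV treats teams, Section V treats a single sensor in 3D, and Section VI concludes.

## II. Preliminaries to Riccati Equations

Write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for the standard basis, and $\langle u\rangle_T=T^{-1}\int_0^Tu\,dt$. Let $F(t)\succeq0$ be a continuous $d\times d$ matrix with constant trace $C>0$. Consider
$$\dot Y=F-Y^2,\qquad Y(0)\succ0. \tag{1}$$
The inverse $P=Y^{-1}$ satisfies $\dot P=I-PFP$.

**Lemma II.1.**

(i) The solution exists for all $t\ge0$. It satisfies $0\prec P(t)\preceq P(0)+tI$ and $\limsup_{t\to\infty}\operatorname{tr}Y\le\sqrt{dC}$.

(ii) If $Y'\succeq0$ solves the same differential equation, then $Y-Y'\to0$. If $Y'\succeq\lambda I\succ0$ and $\|\dot Y'-F+Y'^2\|\le\delta$, then $\limsup\|Y-Y'\|\le\delta/\lambda$.

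(iii) $\langle\operatorname{tr}Y^2\rangle_T\to C$ and $\langle\operatorname{tr}Y-\operatorname{tr}FP\rangle_T\to0$.

*Proof.* Part (i) follows from $\dot P\preceq I$ and $\frac d{dt}\operatorname{tr}Y\le C-(\operatorname{tr}Y)^2/d$. For (ii), the difference $\Delta=Y-Y'$ obeys
$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-\operatorname{tr}\Delta(Y+Y')\Delta+\delta\|\Delta\|.$$
Use $Y\succeq(P(0)+tI)^{-1}$ for the first claim and $Y'\succeq\lambda I$ for the second. For (iii), integrate $\frac d{dt}\operatorname{tr}Y=C-\operatorname{tr}Y^2$ and $\frac d{dt}\log\det P=\operatorname{tr}Y-\operatorname{tr}FP$, and apply (i). ∎

Suppose $F(t)=e^{t\Omega}F_*e^{-t\Omega}$ with $\Omega$ skew-symmetric. A *steady state* is a matrix $Y_*\succeq0$ with
$$Y_*^2+\Omega Y_*-Y_*\Omega=F_*. \tag{2}$$
By Lemma II.1, every solution of (1) then approaches $e^{t\Omega}Y_*e^{-t\Omega}$. If no complex eigenvector of $\Omega$ lies in $\ker F_*$, then (2) has a positive definite solution [11]. In the plane it is explicit.

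**Lemma II.2.** Let $\Omega=\omega(e_2e_1^T-e_1e_2^T)$ with $\omega>0$, and let $F_*=\operatorname{diag}(\alpha,\beta)$ with $\alpha\ne\beta$. Put
$$A=\sqrt{\alpha+\omega^2},\qquad B=\sqrt{\beta+\omega^2},\qquad\tau=\sqrt{(A+B)^2-4\omega^2}.$$
The steady state and its eigenvalues are
$$\begin{bmatrix}\zeta&\xi\\ \xi&\eta\end{bmatrix}=\frac1{A+B}\begin{bmatrix}\tau A&\omega(B-A)\\ \omega(B-A)&\tau B\end{bmatrix},\qquad y_\pm=\frac{\tau\pm|A-B|}2>0. \tag{3}$$
Moreover $y_+^2+y_-^2=\alpha+\beta$, and both $y_\pm^2$ lie strictly between $\alpha$ and $\beta$.

*Proof.* Equation (2) reads
$$\zeta^2+(\omega-\xi)^2=A^2,\qquad\eta^2+(\omega+\xi)^2=B^2,\qquad\xi(\zeta+\eta)+\omega(\zeta-\eta)=0, \tag{4}$$
which (3) satisfies. The trace is $\tau$ and the determinant is $AB-\omega^2>0$. The trace of (2) gives the sum of squares, and $y_+^2-y_-^2=\tau|A-B|<|\alpha-\beta|$. ∎

## III. Problem Formulation

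### A. Target Model and FIM

The target is a Brownian motion in $\mathbb R^d$, $d=2$ or $3$, with intensity $qI$. Sensor $i\in\{1,\dots,n\}$ is at $r_i$ relative to the nominal target position. Its bearing is $g_i=r_i/\|r_i\|$, and its measurement noise is white with intensity $\sigma_i^2$. As in [1], measurements are linearized about the nominal position, and the ranges of bearing-only and RSS sensors are held fixed.

Let $\Sigma$ be the covariance of the Kalman–Bucy filter. Then $Y=q\Sigma^{-1}$ satisfies (1), where $F=\sum_iF_i$ is $q$ times the Fisher information matrix (FIM) per unit time.

| Sensor type | $F_i$ | $c_i$ |
|---|---|---|
| Range-only | $c_i^2g_ig_i^T$ | $\sqrt q/\sigma_i$ |
| RSS | $c_i^2g_ig_i^T$ | $\sqrt q/(\sigma_i\Vert r_i\Vert)$ |
| Bearing-only | $c_i^2(I-g_ig_i^T)$ | $\sqrt q/(\sigma_i\Vert r_i\Vert)$ |

In 2D a bearing-only sensor has the FIM of a range-only sensor turned by $90^\circ$. We let $g_i$ denote the turned vector, so that any mixture of types is covered, and we set $\epsilon=1$. In 3D the sensors are either all range-only or RSS ($\epsilon=1$), or all bearing-only ($\epsilon=-1$).

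Order the weights as $c_1\ge\dots\ge c_n>0$ and put $w=\sum_{i\ge2}c_i^2$. They are *regular* if $c_1^2\le\frac1d\sum_ic_i^2$, and *irregular* otherwise. A tight frame, that is, a placement with $\sum_ic_i^2g_ig_i^T$ a multiple of $I$, exists if and only if they are regular [12], [1].

### B. Criteria for Optimal Motion

A *motion* is a family of Lipschitz curves $g_i:[0,\infty)\to\mathbb S^{d-1}$ with $\|\dot g_i\|\le\omega$ almost everywhere, where $\omega>0$. A *criterion* is a convex $C^2$ function $f$ on $(0,\infty)$ with $f'<0$.

**Problem III.1.** Find a motion that minimizes $\mathcal C_f=\limsup_{T\to\infty}\langle\operatorname{tr}f(Y)\rangle_T$.

The choice $f(y)=q/y$ gives the mean squared error. The choice $f(y)=-\log y$ measures the log-volume of the error ellipsoid. The choice $f(y)=-y$ amounts to maximizing the *information rate*
$$J=\liminf\langle\operatorname{tr}Y\rangle_T=\liminf\langle\operatorname{tr}FP\rangle_T .$$
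By Duncan's formula [13], $J/2$ is the rate of mutual information between the target path and the measurements. It is the tracking counterpart of the determinant of the FIM.

### C. Relationship between Optimal Motions and Optimal Placements

Put $y_0=\sqrt{C/d}$ and $\gamma=-f'(y_0)/(2y_0)>0$. By convexity,
$$\tilde f(y):=f(y)-f(y_0)+\gamma(y^2-y_0^2)\ge\gamma(y-y_0)^2 .$$
Lemma II.1(iii) gives
$$\mathcal C_f=d\,f(y_0)+\limsup\langle\operatorname{tr}\tilde f(Y)\rangle_T. \tag{5}$$

**Proposition III.2.** For any criterion and any $\omega>0$, some static placement solves Problem III.1 if and only if the weights are regular. In that case every tight frame does.

*Proof.* A tight frame gives $Y\to y_0I$, which is optimal by (5).

If the weights are irregular, any static $F$ has eigenvalues $\alpha\ne\beta$, and its cost is $\operatorname{tr}f(F^{1/2})$ with $f(0)=f(0+)$. Suppose this cost is finite. Rotate the team at rate $\omega$ in the plane of the two eigenvectors. This replaces $\alpha,\beta$ by $y_\pm^2$, which lowers the cost because $u\mapsto f(\sqrt u)$ is strictly convex.

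An infinite cost is beaten by moving all $g_i$ together around a circle in 2D or a small circle in 3D, since then $Y_*\succ0$. ∎

## IV. Necessary and Sufficient Conditions for Optimal Motion

It remains to treat irregular weights. Both theorems of this section rest on the following lemma.

**Lemma IV.1.** Consider a placement with $g_1=e_1$ and $g_i\perp e_1$ for $i\ge2$. Suppose its matrix is $F_*=\operatorname{diag}(\alpha,\beta)$ or $\operatorname{diag}(\alpha,\beta,y_3^2)$, with $\epsilon(\alpha-\beta)>0$ and $y_3>0$. Use the notation of (3), and let $\ell$ be the affine function that agrees with $-f'$ at $y_\pm$. If $d=3$, suppose also that
$$-f'(y_3)/y_3=\ell(\eta)/\eta. \tag{6}$$
Then rotating this placement at rate $\omega$ in the $e_1e_2$-plane solves Problem III.1.

*Proof.* The steady state $Y_*$ is the matrix (3), with the additional diagonal entry $y_3$ if $d=3$. The rotation has cost $\operatorname{tr}f(Y_*)$.

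Write $\ell(y)=b-ay$. Then $a\ge0$ and $\ell>0$ on $[y_-,y_+]$, so $b>0$. This interval contains $\zeta$ and $\eta$. Define the positive numbers
$$\lambda_1=\frac{\ell(\zeta)}{2\zeta},\qquad\lambda_2=\frac{\ell(\eta)}{2\eta},\qquad\mu=\epsilon(\lambda_2-\lambda_1)=\frac{b|\zeta-\eta|}{2\zeta\eta},$$
and let $\Lambda=\lambda_2I-\epsilon\mu\,e_1e_1^T$. Then
$$\Lambda Y_*+Y_*\Lambda+\epsilon\mu\omega(e_1e_2^T+e_2e_1^T)=-f'(Y_*). \tag{7}$$
Indeed, on the upper $2\times2$ block the right side is $bI-aY_*$, and the diagonal entries agree by the definition of $\lambda_1,\lambda_2$. By (4), the off-diagonal entry on the left is
$$-a\xi+\frac b{2\zeta\eta}\big(\xi(\zeta+\eta)+\omega(\zeta-\eta)\big)=-a\xi .$$
The $(3,3)$ entry of (7) is (6).

Now take an arbitrary motion and define
$$V=\lambda_2\operatorname{tr}Y-\epsilon\mu\,g_1^TYg_1,\qquad u=(I-g_1g_1^T)Yg_1 .$$
At a given time, choose an orthonormal basis in which $g_1=e_1$ and $u=-\epsilon\|u\|e_2$. Let $Z$ be the matrix of $Y$ in this basis, so that $Z_{12}=-\epsilon\|u\|$. We have $\operatorname{tr}F=\operatorname{tr}F_*$ and $g_1^TFg_1=\alpha+\epsilon\sum_{i\ge2}c_i^2(g_1^Tg_i)^2$. Hence (1) gives $\dot V=\Phi(Z)-\mu R$, where
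$$\Phi(Z)=\operatorname{tr}\Lambda(F_*-Z^2)-2\epsilon\mu\omega Z_{12},$$
$$R=\sum_{i\ge2}c_i^2(g_1^Tg_i)^2+2\big(\omega\|u\|+\epsilon\,\dot g_1^Tu\big)\ge0 .$$

By (2), $\Phi(Y_*)=0$. By (7), the gradient of $\Phi$ at $Y_*$ is $f'(Y_*)$. Since $\Phi$ is quadratic,
$$\Phi(Z)=\operatorname{tr}f'(Y_*)(Z-Y_*)-\operatorname{tr}\Lambda(Z-Y_*)^2 .$$
The function $\operatorname{tr}f$ is convex and orthogonally invariant, and $\xi=-\epsilon|\xi|$. Therefore
$$\operatorname{tr}f(Y)-\operatorname{tr}f(Y_*)\ \ge\ \dot V+(\lambda_1+\lambda_2)\big(\|u\|-|\xi|\big)^2+\mu R. \tag{8}$$
Since $V$ is bounded, averaging gives $\mathcal C_f\ge\operatorname{tr}f(Y_*)$. ∎

**Theorem IV.2 (Optimal motion in 2D).** Let $d=2$, $n\ge1$ and $c_1^2>w$. Put $A=\sqrt{c_1^2+\omega^2}$ and $B=\sqrt{w+\omega^2}$. For every criterion,
$$\min\mathcal C_f=f(y_+)+f(y_-),\qquad y_\pm=\tfrac12\Big(\sqrt{(A+B)^2-4\omega^2}\pm(A-B)\Big).$$
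A periodic motion attains the minimum if and only if $g_1$ rotates in one direction at the constant rate $\omega$ and $g_i\perp g_1$ for all $i\ge2$.

*Proof.* The value and the sufficiency follow from Lemma IV.1 with $(\alpha,\beta)=(c_1^2,w)$.

Suppose a periodic motion is optimal. Then the last two terms of (8) average to zero, so their integrals tend to zero along some sequence of periods. Since $Y$ is bounded and Lipschitz, it converges uniformly along a subsequence of these periods. In the limit, $u$ is continuous, $\|u\|=|\xi|>0$, and $R=0$ almost everywhere. Thus $g_i\perp g_1$, and $\dot g_1=-\omega u/\|u\|$ is continuous with norm $\omega$. ∎

The optimal motion does not depend on the criterion. The bound (8) uses only the speed of sensor 1, so making the other sensors faster gains nothing.

The least mean squared error is
$$q\,\frac{\sqrt{(A+B)^2-4\omega^2}}{AB-\omega^2}.$$
For the weights $\{10,1,1\}$ and $\omega=3$ it is $0.483q$. The best static placement gives $0.807q$.

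In 3D, the weights have irregularity one in the sense of [1] when $n\ge3$ and $c_1^2>w/2\ge c_2^2$.

**Theorem IV.3 (One dominant sensor in 3D).** Let the weights have irregularity one, and assume one of the following:

(a) $c_1^2\le w$;

(b) $c_1^2\le2w$ and $f(y)=-y$;

(c) $\omega$ is sufficiently small, given the weights and $f$.

Then there are $x\in[0,w/2)$ and a placement satisfying (6) with
$$g_1=e_1,\qquad\sum_{i\ge2}c_i^2g_ig_i^T=x\,e_2e_2^T+(w-x)\,e_3e_3^T .$$
Rotating it about $e_3$ at rate $\omega$ solves Problem III.1.

*Proof.* Place sensors $2,\dots,n$ in the plane $e_1^\perp$. The smaller eigenvalue of their sum on this plane is $0$ when they are collinear. It is $w/2$ when they form a tight frame, which exists because $c_2^2\le w/2$. By continuity, every $x\in[0,w/2]$ occurs. The triple $(\alpha,\beta,y_3^2)$ is
$$(c_1^2,\ x,\ w-x)\ \text{ if }\epsilon=1,\qquad(w,\ c_1^2+w-x,\ c_1^2+x)\ \text{ if }\epsilon=-1 .$$
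In both cases $\epsilon(\alpha-\beta)=c_1^2-x>0$.

Let $\rho(y)=-f'(y)/y$, which is strictly decreasing. By Lemma IV.1, it suffices to find a zero of the continuous function
$$\Theta(x)=\epsilon\big(\rho(y_3)-\ell(\eta)/\eta\big).$$
We have $\rho(y_+)\le\ell(\eta)/\eta\le\rho(y_-)$, and $y_\pm^2$ lie strictly between $\alpha$ and $\beta$. At $x=w/2$ we have $y_3^2=\beta$, so $\Theta(w/2)>0$. It remains to show $\Theta(0)\le0$.

(a) Here $\epsilon(y_3^2-\alpha)=w-c_1^2\ge0$, and the same bounds give $\Theta(0)<0$.

(b) Here $\ell\equiv1$. By (4), $\Theta(0)$ has the sign of
$$\epsilon(\eta^2-y_3^2)=2\omega|\xi|-\epsilon\xi^2-w.$$
Also $|\xi|=\omega c_1^2/(A+B)^2$ and $(A+B)^2\ge4\omega^2+c_1^2$. With $r=\omega^2/(4\omega^2+c_1^2)<1/4$, this gives
$$2\omega|\xi|+\xi^2\le c_1^2(3r-4r^2)<c_1^2/2\le w .$$

(c) Let $\omega\to0$. If $\epsilon=1$, then $\eta\to0$ while $\ell(\eta)\ge-f'(c_1)$, so $\Theta(0)\to-\infty$. If $\epsilon=-1$, then $\Theta(0)\to\rho(\sqrt{c_1^2+w})-\rho(c_1)<0$. ∎

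The static optimum of [1] has $x=w/2$. Thus in 3D the optimal moving formation has a different shape: the weaker sensors shift weight toward the axis of rotation.

## V. Optimal Motions of a Single Sensor in 3D

Let $d=3$, $n=1$ and $g=g_1$. Rescaling time, we take $c_1=1$, so that $\omega$ and $J$ are measured in units of $c_1$.

The *cone* of half-angle $\theta\in(0,\pi/2]$ is, up to an orthogonal transformation, the motion $g=e^{t\Omega}e_1$ with
$$\Omega=\begin{bmatrix}0&-\omega&0\\ \omega&0&-\kappa\\0&\kappa&0\end{bmatrix},\qquad\kappa=\omega\cot\theta. \tag{9}$$
The bearing moves at speed $\omega$ and circles the axis $[\kappa,0,\omega]^T$ with frequency $\nu=\omega/\sin\theta$. The case $\theta=\pi/2$ is a *great circle*.

### A. Range-only and RSS Sensors

**Theorem V.1.** For a range-only or RSS sensor and every $\omega>0$,
$$\max J=J_*:=\Big(1+2\omega\big(\sqrt{\omega^2+2}-\omega\big)\Big)^{1/2}.$$
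A periodic motion attains the maximum if and only if it is a cone with $\cos\theta=1/J_*$.

*Proof.* Put $b=\sqrt{\omega^2+2}-\omega$ and $k=\omega/b$. Then
$$J_*^2=1+2\omega b=3-b^2,\qquad(1+k)J_*^2=1+3k+\omega^2/k .$$

*Upper bound.* Let $m=g^TPg=\operatorname{tr}FP$ and $u=Pg-mg$. From $\dot P=I-Pgg^TP$,
$$\dot m=1-m^2+2\dot g^Tu,\qquad\tfrac d{dt}\operatorname{tr}P=3-m^2-\|u\|^2 .$$
Set $V=m+k\operatorname{tr}P$. Completing squares gives the identity
$$2(1+k)J_*(J_*-m)=\dot V+(1+k)(m-J_*)^2+\frac{\|\dot g-ku\|^2+\omega^2-\|\dot g\|^2}k. \tag{10}$$
Since $V\ge0$, averaging gives $J\le J_*$.

*Attainment.* Take $\kappa=\sqrt{k/2}$ in (9). Then $\tan^2\theta=2\omega b$, so $\cos\theta=1/J_*$. Let
$$P_*=\begin{bmatrix}J_*&b&0\\ b&a&h\\0&h&a\end{bmatrix},\qquad a=J_*\Big(1+\frac1k\Big),\qquad h=\frac1{2\kappa}.$$
For $Y_*=P_*^{-1}$, equation (2) becomes $I-P_*e_1e_1^TP_*=\Omega P_*-P_*\Omega$. Its $(2,3)$ entry holds identically. Its entries $(1,1)$, $(1,2)$, $(1,3)$, $(2,2)$, $(3,3)$ are
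$$J_*^2=1+2\omega b,\quad\omega(a-J_*)=J_*b,\quad\omega h=\kappa b,\quad b^2+2\omega b=1+2\kappa h,\quad2\kappa h=1,$$
and all of them hold. Both $b^2/J_*$ and $h^2/a$ are less than $J_*/(2k)$. So the Schur complement $a-b^2/J_*-h^2/a$ is positive, and $P_*\succ0$. On this cone $m\to J_*$.

*Necessity.* For an optimal motion, (10) forces $V(T)=o(T)$. If $g$ stayed in a plane through the origin, $\operatorname{tr}P$ would grow linearly. Hence a periodic optimal $g$ spans $\mathbb R^3$. The filter is then uniformly observable, and $P$ is bounded [14].

As in Theorem IV.2, a limit over periods gives a solution $P$ with $m=J_*$, $\dot g=ku$ and $\|u\|=b$. Its trace is therefore constant. The frame $(g,\ u/b,\ g\times u/b)$ turns according to (9) with some $\kappa(t)$, and in this frame the first row of $P$ is $[J_*,b,0]$.

The $(1,2)$ entry of the Riccati equation gives $P_{22}=a$, so $P_{33}$ is constant. The $(1,3)$ and $(3,3)$ entries give $\omega P_{23}=\kappa b$ and $2\kappa P_{23}=1$. Thus $\kappa$ is continuous with $\kappa^2=k/2$, and the motion is the stated cone. ∎

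**Remark V.2.** For $\omega=1$ the optimal half-angle is $50.4^\circ$ and $J_*=1.570$. A great circle gives $1.352$, and a static sensor gives $1$. In steady state, the optimal cone satisfies $\dot g=k(I-gg^T)Pg$. This has the form of the gradient control law of [1], with the negative frame operator replaced by a multiple of the filter covariance.

### B. Bearing-only Sensors

Let $K_1\approx0.6991$ be the unique root of $2K^3-K^2-6K+4$ in $(0,1)$, and put
$$\omega_1=\sqrt{K_1^3/(2-2K_1)}\approx0.7535 .$$

**Theorem V.3.** Consider a bearing-only sensor.

(i) A great circle maximizes $J$ over all motions if and only if $\omega\le\omega_1$. Its rate is
$$J=1+\Big(1+2\omega\big(\sqrt{\omega^2+1}-\omega\big)\Big)^{1/2}. \tag{11}$$

(ii) For $\omega>\omega_1$, the best cone is given by
$$J=\sqrt{4+2K},\qquad\sin^2\theta=\frac{2K^3}{K^2+6K-4},\qquad K^3=2\omega^2(1-K). \tag{12}$$
There is $\omega_2>\omega_1$ such that this cone maximizes $J$ over all motions whenever $\omega_1<\omega\le\omega_2$.

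The certificate in Steps 2 and 3 below is in the spirit of the equivalence theorems of frequency-domain experiment design [15].

*Proof.* **Step 1: comparison of cones.** For a cone, $F_*=I-e_1e_1^T$, the steady state is positive definite, and $J=\operatorname{tr}Y_*$. Define
$$N(z)=\det(zI+Y_*+\Omega)=z^3+Jz^2+N_2z+N_3,$$
$$D(z)=\det(zI+I+\Omega)=(z+1)\big((z+1)^2+\nu^2\big).$$
Both have their roots in the open left half-plane. By (2),
$$(Y_*+\Omega+zI)(Y_*-\Omega-zI)=F_*-(\Omega+zI)^2.$$
Taking determinants at $z=ix$ gives
$$\frac{|N(ix)|^2}{|D(ix)|^2}=1-\int\frac{d\mu(y)}{1+(x-y)^2},\qquad\mu=\cos^2\!\theta\,\delta_0+\tfrac12\sin^2\!\theta\,(\delta_\nu+\delta_{-\nu}). \tag{13}$$
Summing over the roots of $N$ and $D$ gives
$$J=3+\frac1{2\pi}\int_{\mathbb R}\log\frac{|N(ix)|^2}{|D(ix)|^2}\,dx. \tag{14}$$
In particular, $J$ is smooth in $(\omega,\cos^2\theta)$.

With $s=\sqrt{1+\nu^2}$, equation (13) expands to
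$$|N(ix)|^2=x^6+(4-2s^2)x^4+(s^4-3\omega^2)x^2+\omega^2s^2 .$$
Put $K=J^2/2-2$. Comparing coefficients yields $N_2=K+s^2$, $N_3=\omega s$ and
$$K^2+2Ks^2-2J\omega s+3\omega^2=0. \tag{15}$$
At fixed $\omega$, it follows that
$$\frac{dJ}{ds}=\frac{\Gamma}{JN_2-N_3},\qquad\Gamma=J\omega-2Ks .$$
The denominator is positive by the Routh–Hurwitz criterion. Substituting $\Gamma=0$ into (15) gives (12), with $0<K<1$.

For the great circle, Lemma II.2 gives (11). There, by (12), $\Gamma$ can vanish only at $\omega=\omega_1$. By (11), $\Gamma/\omega$ tends to $-2$ as $\omega\to0$ and to $2-\sqrt2$ as $\omega\to\infty$. So $\Gamma$ has the sign of $\omega-\omega_1$.

Hence for $\omega>\omega_1$, nearby cones beat the great circle. The value (11) exceeds $2$, while (15) gives $K\le J\omega/s\to0$ as $s\to\infty$. The best cone is therefore the critical point (12).

**Step 2: a bound for all motions.** Fix a cone with rate $J_0$ and measure $\mu_0$. Write $H=D/N=1+\hat h$, where $\hat h$ is the Laplace transform of a real, exponentially decaying function $h$. Then $h(0)=3-J_0$. Define
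$$\Psi(y)=\frac1{2\pi}\int_{\mathbb R}\frac{|H(ix)|^2}{1+(x-y)^2}\,dx,\qquad E(y)=\Psi(y)+\lambda y^2-L,$$
with constants $\lambda$ and $L$. We claim that the cone is optimal if
$$\lambda\ge0,\qquad E\ge0\text{ on }\mathbb R,\qquad E=0\text{ on }\operatorname{supp}\mu_0. \tag{16}$$

For an arbitrary motion, let $Q=(I+Y)^{-1}$. Then
$$\dot Q=I-2Q+Qgg^TQ,\qquad\tfrac d{dt}\log\det(I+Y)=3-\operatorname{tr}Y-g^TQg. \tag{17}$$
Let $v(t,r)$ solve $\partial_rv=-v+h(r)g(t-r)$ with $v(t,0)=g(t)$. With $Q$ and $g$ evaluated at $t-r$,
$$\partial_r(v^TQv)=h^2-\|v\|^2-(h-g^TQv)^2 .$$
Integrating over $0\le r\le t$ gives
$$g(t)^TQ(t)g(t)\ge\int_0^t\|v(t,r)\|^2dr-\int_0^\infty h^2dr. \tag{18}$$

Let $g_T$ be $g$ times the piecewise linear cutoff that equals $1$ on $[1,T-1]$ and vanishes outside $[0,T]$. Define $v_T$ from $g_T$ in the same way, for $t\in\mathbb R$ and $r\ge0$. Both $v$ and $v_T$ decay exponentially in $r$, uniformly in $t$, and they agree when $[t-r,t]\subset[1,T-1]$.

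The Fourier transform of $v_T$ in $(t,r)$ is $\hat g_T(y)H(ix+iy)/(1+ix)$. By Plancherel's theorem and (16),
$$\int_0^T\!\!\int_0^t\|v\|^2dr\,dt=\frac1{2\pi}\int\Psi\|\hat g_T\|^2dy+O(1)\ge L\int\|g_T\|^2dt-\lambda\int\|\dot g_T\|^2dt+O(1).$$
The right side is at least $(L-\lambda\omega^2)T+O(1)$.

The second moment of $\mu_0$ is $\omega^2$. So (16) and (13) give
$$L-\lambda\omega^2=\int\Psi\,d\mu_0=\frac1{2\pi}\int\big(|H(ix)|^2-1\big)dx=h(0)+\int_0^\infty h^2dr .$$
Now (17) and (18) yield $J\le3-h(0)=J_0$, which proves the claim.

**Step 3: verification of (16).** Choose $\lambda$ and $L$ so that the even function $E$ has double zeros at $\pm\nu$. Differentiating (14) with the help of (13) shows that the first variation of $J$ equals that of $-\int\Psi\,d\mu$, with $\Psi$ held fixed. Therefore
$$\frac{\partial J}{\partial(\omega^2)}\Big|_\theta=\lambda,\qquad\frac{\partial J}{\partial(\cos^2\theta)}\Big|_\omega=-E(0). \tag{19}$$

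By partial fractions, $|H(ix)|^2=\operatorname{Re}(M/N)(ix)$ for a real polynomial $M$ of degree three. Poisson's formula gives $\Psi(y)=\frac12\operatorname{Re}(M/N)(1+iy)$. Hence $W(y)=E(y)|N(1+iy)|^2$ is an even polynomial of degree at most eight, with $y^8$-coefficient $\lambda$.

For the great circle, (11) and (19) give $\lambda>0$. Also $N$ and $D$ share the factor $z+1$, which cancels in $H$. Thus, for some real $\rho$,
$$W(y)=\lambda(y^2-\omega^2)^2(y^2+4)(y^2+\rho).$$
If $\omega\le\omega_1$, then $\Gamma\le0$, so $E(0)\ge0$ by (19). Hence $\rho\ge0$ and (16) holds. This proves (i). At $\omega=\omega_1$ we have $\rho=0$.

For the cone (12), equation (19) gives $E(0)=0$. As $\omega\downarrow\omega_1$, this cone and its polynomial $W$ converge to those of the great circle at $\omega_1$. So for $\omega$ near $\omega_1$,
$$W(y)=\lambda(y^2-\nu^2)^2y^2(y^2+\rho'),$$
with $\lambda>0$ and $\rho'$ close to $4$. Again (16) holds, which proves (ii). ∎

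### C. High-speed Limit

In both Theorem V.1 and (12), $\cos^2\theta\to1/3$ as $\omega\to\infty$. The limit $54.7^\circ$ is the *magic angle*, which is used in nuclear magnetic resonance to average out anisotropy [16]. Many motions make the FIM isotropic on average. The next theorem shows that this cone also minimizes the leading cost of having finite speed.

**Theorem V.4.** For each sensor type and each criterion, as $\omega\to\infty$,
$$\inf\mathcal C_f=3f(y_0)+\frac a{3\omega^2}+o(\omega^{-2}),\qquad a=\frac12\Big(f''(y_0)-\frac{f'(y_0)}{y_0}\Big).$$
The cone with $\cos^2\theta=1/3$ has the same expansion.

*Proof.* Put $Z=Y-y_0I$ and $G=gg^T-I/3$, so that
$$\dot Z=\epsilon G-2y_0Z-Z^2 .$$
We use (5) and $\tilde f(y_0+z)=az^2+o(z^2)$.

*Upper bound.* On the stated cone, $\nu^2=3\omega^2/2$. The matrix $G$ is a sum of two harmonics, of frequencies $\nu$ and $2\nu$ and squared norms $4/9$ and $2/9$.

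Let $Z_1$ be the zero-mean primitive of $\epsilon G$, and $Z_2$ that of $-2y_0Z_1$. Then $y_0I+Z_1+Z_2$ solves (1) up to $O(\omega^{-2})$. By Lemma II.1(ii), eventually $Z=Z_1+O(\omega^{-2})$. The mean of $\|Z_1\|^2$ is $(4/9+1/18)/\nu^2=1/(3\omega^2)$, as required.

*Lower bound.* It suffices to consider motions with $\mathcal C_f\le3f(y_0)+a/\omega^2$. Take averages $\langle\cdot\rangle$ along a sequence $T\to\infty$ on which they converge. By (5), $\langle\|Z\|\rangle=O(1/\omega)$. By Lemma II.1(i), $Z$ is eventually bounded by an absolute constant.

Fix a small $\delta>0$. Choose a smooth $\varphi$ supported in $[-\delta,\delta]$, with $|\varphi(z)|\le|z|$ and $\varphi(z)=z$ near $0$. The derivative of $Z\mapsto\varphi(Z)$ is bounded and is the identity near $Z=0$. Hence
$$\tfrac d{dt}\,g^T\varphi(Z)g=2\dot g^T\varphi(Z)g+\tfrac23\epsilon+O_\delta(\|Z\|).$$
Averaging and the Cauchy–Schwarz inequality give
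$$\tfrac23-O_\delta(1/\omega)\le2\omega\,\big\langle\|\varphi(Z)g\|^2\big\rangle^{1/2}.$$
Next let $\psi'=\varphi^2$. Averaging $\frac d{dt}\operatorname{tr}\psi(Z)=\operatorname{tr}\varphi(Z)^2\dot Z$ gives
$$\big\langle\|\varphi(Z)g\|^2\big\rangle\le\big(\tfrac13+2y_0\delta+\delta^2\big)\big\langle\operatorname{tr}\varphi(Z)^2\big\rangle .$$
Together these imply
$$\big\langle\operatorname{tr}\varphi(Z)^2\big\rangle\ge\frac{1-O(\delta)-O_\delta(1/\omega)}{3\omega^2}.$$
Finally, $\tilde f(y_0+z)\ge a_\delta\,\varphi(z)^2$ with $a_\delta\to a$ as $\delta\to0$. Let $\omega\to\infty$ and then $\delta\to0$. ∎

## VI. Conclusions

For a Brownian target and linearized measurements, the optimal control formulation of sensor placement can be solved exactly. Regularity of the weights decides whether the sensors should move at all. In 2D, every irregular team should rotate its optimal placement at full speed, whatever the criterion. In 3D, motion changes the optimal shape of a team, and a single sensor can do strictly better on a cone than on a great circle.

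The 3D solution is not complete. We have not proved that the cone (12) is exactly optimal at all speeds above $\omega_1$. For a single sensor, criteria other than the information rate are settled only asymptotically. Irregular teams outside Theorem IV.3 remain open, as do higher-order target models.
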